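\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\def\rr{\mathbb{R}}
\def\nn{\mathbb{N}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\dd{\mathrm{d}}
\def\Var{\mathrm{Var}}
\def\cJ{\mathcal{J}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}
\def\sm{\mathsf{m}}
\def\sfp{\mathsf{p}}
\def\one{\mathbf{1}}

\title[Chaos plus noise beyond Lipschitz observables]{Fluctuation bounds for chaos plus noise\\ beyond Lipschitz observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $y_j=T^jx+\varepsilon\xi_j$, where $T$ is modeled by an aperiodic Young tower with exponential tails and the $\xi_j$ are i.i.d.\ with, for instance, a density of bounded variation. We prove that every measurable function of $y_0,\ldots,y_{n-1}$ with bounded differences satisfies an exponential concentration inequality whose constant is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$, uniformly in $n$. This follows from an inequality for an arbitrary concave modulus of continuity $\omega$, with a constant of order $(\int_0^\infty\omega(e^{-u^2})\,\dd u)^2$. Both orders are optimal when $T$ is Lipschitz and the invariant measure is not a point mass, in particular for H\'enon maps with Benedicks--Carleson parameters. Moment versions hold for towers with polynomial tails and square integrable return time.
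\end{abstract}
\maketitle

\section{Introduction}

A chaotic orbit $x_j=T^jx$ is usually known only through measurements $y_j=x_j+\varepsilon\xi_j$. Maldonado \cite{Mal} proved that if the orbit satisfies an exponential or a polynomial concentration inequality for separately Lipschitz observables, and the noise is bounded and i.i.d., then so do the measurements. In the exponential case the constant is of order $1+\varepsilon^2$. Many statistics of a time series are not Lipschitz, however: histograms, correlation sums, or anything computed from rounded data. Others, such as kernel estimators, have Lipschitz constants that blow up at fine resolution. For independent data this does not matter, because McDiarmid's inequality \cite{McD} only asks that changing one variable has a bounded effect. For deterministic orbits that inequality is false, as the observable $\sum_{j<n}f(T^{n-j}x_j)=nf(x_n)$ shows.

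We prove that observational noise restores McDiarmid's inequality, and we find the order of the constant. For systems modeled by aperiodic Young towers with exponential tails, and noise with a mildly regular density, it is $O(\log(1/\varepsilon))$. The noise may be unbounded. This is a case of our main theorem, which treats any concave modulus of continuity $\omega$ through the quantity
\begin{equation}\label{J}
\cJ(\omega):=\int_0^\infty\omega(e^{-u^2})\,\dd u=\frac12\int_0^1\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,\dd r ,
\end{equation}
and which also gives moment bounds for polynomial tails. For a Lipschitz map modeled by such a tower, with a measure that is not a point mass, we prove matching lower bounds. In particular, concentration then holds for the separately $\omega$-continuous observables if and only if $\cJ(\omega)<\infty$. Our main theorem assumes a tower, whereas \cite{Mal} assumes only the Lipschitz inequality and uses towers to verify it. We show that the logarithmic bound is false under that weaker assumption.

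The Lipschitz inequalities for Young towers are due to Chazottes and Gou\"ezel \cite{ChGo}, with refinements by Gou\"ezel and Melbourne \cite{GM}; see \cite{CDM} for stretched exponential tails. A version of the result of \cite{Mal} for state-dependent noise over a Markov chain is in \cite{LMTV}. These works concern Lipschitz or H\"older observables. If one applies them to a bounded-difference observable after averaging over the noise, one loses a power of $1/\varepsilon$. Bounded-difference inequalities are known for hidden Markov chains that mix in total variation \cite{Kon,Pau}, which a deterministic orbit does not do. Finiteness of \eqref{J} appears in the work of Dedecker, Merlev\`ede, Peligrad and Utev \cite{DMPU}, which builds on an exponential inequality of \cite{PUW}. There it is a sufficient condition for moderate deviations of Birkhoff sums of uniformly expanding interval maps. Here the observables are nonlinear, the hyperbolicity is non-uniform, and the condition is also shown to be necessary.

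Section 2 describes the systems, the noise and the known inequalities. Section 3 contains the main theorem, its proof and the bounded-difference corollary. The lower bounds are in Section 4. In Section 5 we return to the four estimators studied in \cite{Mal}.

\section{Generalities}

\subsection{Dynamical systems and Young towers}
Throughout, $(X,d)$ is a compact metric space, $T:X\to X$ is measurable and preserves a probability $\mu$, and $x_j=T^jx$ with $x$ distributed according to $\mu$. We use the towers of \cite{Y1,Y2} in their two-sided symbolic form, which covers invertible and non-invertible maps at once.

Let $A$ be a finite or countable alphabet and $\sm$ a shift-invariant probability on $A^{\zz}$. Assume that the law of $a_0$ given $(a_1,a_2,\ldots)=b$ has a version $g(\cdot|b)>0$ such that, for some $C_0>0$, $\theta\in(0,1)$ and all $k\ge0$,
\begin{equation}\label{distortion}
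g(\cdot|b)\le e^{C_0\theta^k}g(\cdot|b')\quad\text{if $b$ and $b'$ have the same first $k$ letters.}
\end{equation}
Let $R:A\to\{1,2,\ldots\}$ be an integrable return time. The tower is the set
\[
\Delta=\{(a,l):a\in A^{\zz},\ 0\le l<R(a_0)\},
\]
with the probability $\mu_\Delta$ proportional to the product of $\sm$ and counting measure. We regard $(a,l)$ as a tiling of $\zz$ by consecutive intervals with labels $a_i$ and lengths $R(a_i)$, the tile $a_0$ starting at $-l$. The tower map $\sigma$ translates the tiling one step to the left.

\begin{defi}
The system $(X,T,\mu)$ is \textsl{modeled by an aperiodic Young tower} if there is a tower with $\gcd R(A)=1$ and a map $\pi:\Delta\to X$ such that $\pi_*\mu_\Delta=\mu$, $T\circ\pi=\pi\circ\sigma$ almost everywhere, and
\begin{equation}\label{contraction}
d(\pi(a,l),\pi(a',l))\le C_0\theta^k\quad\text{if $a_i=a_i'$ for $|i|\le k$}\qquad(k\ge0).
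\end{equation}
\end{defi}

Thus hyperbolicity is required only at returns. We always assume that $R=R(a_0)$ satisfies one of the following \textsl{tail conditions}:
\begin{itemize}
\item[(E)] $\sm(R>n)=O(e^{-\gamma n})$ for some $\gamma>0$;
\item[(P$_q$)] $\int R^{q/2+1}\dd\sm<\infty$, where $q\ge2$;
\item[(W$_q$)] $\sm(R>n)=O(n^{-(q/2+1)})$, where $q>2$.
\end{itemize}

\subsection{Observational noise}
A \textsl{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(Cr)\le C\omega(r)$ for $C\ge1$. For $\vartheta\in(0,1)$, splitting $\int_0^\infty\omega(\vartheta^{u^2})\dd u$ at the points $2^{k/2}$ gives
\begin{equation}\label{dyadic}
C_\vartheta^{-1}\cJ(\omega)\le\sum_{k\ge0}2^{k/2}\omega(\vartheta^{2^k})\le C_\vartheta\,\cJ(\omega),
\end{equation}
where $C_\vartheta$ does not depend on $\omega$.

\begin{defi}[Observed system]
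Let $Y$ be a measurable space with a bounded pseudo-metric $\rho$, and let $Q$ be a probability kernel from $X$ to $Y$. Given $x$, the observations $y_j$ are independent with laws $Q(x_j,\cdot)$. They are \textsl{of type $(\omega,\delta)$} if
\begin{enumerate}
\item $|\int f(y)Q(x,\dd y)-\int f(y)Q(x',\dd y)|\le\omega(d(x,x'))$ for all $x,x'$ and all measurable $f$ that are $1$-Lipschitz for $\rho$;
\item each $Q(x,\cdot)$ is carried by a measurable set of $\rho$-diameter at most $\delta$.
\end{enumerate}
\end{defi}

The noise is \textsl{additive} if $X\subset\rr^{\mathsf d}$ with the Euclidean distance and $y_j=x_j+\varepsilon\xi_j$, where the $\xi_j$ are i.i.d.\ with law $P$ and independent of $x$. We call $P$ \textsl{regular} if there is a modulus $\omega_P\le1$ such that
\[
\sup_B|P(B-z)-P(B)|\le\omega_P(|z|)\quad(z\in\rr^{\mathsf d}),\qquad\cJ(\omega_P)<\infty .
\]
Every law with a density of bounded variation is regular, with $\omega_P(r)=\min(1,Cr)$. This includes nondegenerate Gaussian laws and the uniform law on a ball.

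\subsection{Examples}

\begin{ex}
Condition (E) covers, in the mixing case and with their SRB measures, Axiom A attractors such as the solenoid, Lozi maps, dispersing billiards and H\'enon maps with Benedicks--Carleson parameters \cite{Y1,BY}. The Manneville--Pomeau map with parameter $\alpha\in(0,1/2)$ satisfies (W$_q$) with $q=2/\alpha-2$ \cite{Y2,GM}.
\end{ex}

\begin{ex}\label{ex-lip}
Take additive noise with $|\xi_j|\le1$, and let $\rho$ be the Euclidean distance on the closed $\varepsilon$-neighborhood of $X$. The observations are of type $(\omega,2\varepsilon)$ with $\omega(r)=r$. This is the setting of \cite{Mal}.
\end{ex}

\begin{ex}\label{ex-bd}
Take additive noise with a regular law, $0<\varepsilon\le1$, and $\rho(y,y')=\one\{y\ne y'\}$. The observations are of type $(\omega_P(\cdot/\varepsilon),1)$. Put $u_0=\sqrt{\log(1/\varepsilon)}$. For $u\ge u_0$ we have $e^{-u^2}/\varepsilon\le e^{-(u-u_0)^2}$, and therefore
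\begin{equation}\label{Jeps}
\cJ(\omega_P(\cdot/\varepsilon))\le\sqrt{\log(1/\varepsilon)}+\cJ(\omega_P).
\end{equation}
\end{ex}

\begin{ex}\label{ex-exact}
The exact observations $y_j=x_j$, with $\rho=\omega\circ d$, are of type $(\omega,0)$.
\end{ex}

\subsection{Concentration inequalities}
For nonnegative $c=(c_0,\ldots,c_{n-1})$, write $\|c\|^2=\sum_jc_j^2$. A measurable $K:Y^n\to\rr$ is \textsl{$(\rho,c)$-Lipschitz} if
\[
|K(y)-K(y')|\le\sum_{j=0}^{n-1}c_j\,\rho(y_j,y_j')\qquad(y,y'\in Y^n).
\]
When $\rho(y,y')=\one\{y\neq y'\}$, we say that $K$ has \textsl{bounded differences} $c$. For such a function of independent variables, McDiarmid's inequality \cite{McD} states that $\ee e^{K-\ee K}\le e^{\|c\|^2/8}$.

\begin{defi}\label{def-lip}
The system satisfies the \textsl{exponential Lipschitz inequality}, respectively the \textsl{polynomial Lipschitz inequality with moment $q$}, if there is $C$ such that, for all $n$ and all $(d,c)$-Lipschitz observables $K=K(x_0,\ldots,x_{n-1})$,
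\[
\ee e^{K-\ee K}\le e^{C\|c\|^2},\qquad\text{respectively}\qquad\|K-\ee K\|_q\le C\|c\|.
\]
\end{defi}

The first holds under (E) and the second under (P$_q$) by \cite{ChGo}. The second holds under (W$_q$) by \cite{GM}. Our proof does not use these results.

\section{Main theorem \& corollary}

\begin{thm}\label{main}
Let $(X,T,\mu)$ be modeled by an aperiodic Young tower, and let the observations be of type $(\omega,\delta)$ with $\cJ(\omega)<\infty$. Let $n\ge1$ and let $K=K(y_0,\ldots,y_{n-1})$ be $(\rho,c)$-Lipschitz. Under {\rm(E)},
\begin{equation}\label{main-exp}
\ee\big(e^{K-\ee K}\big)\le\exp\Big(\Big(D\,\cJ(\omega)^2+\frac{\delta^2}{8}\Big)\|c\|^2\Big).
\end{equation}
Under {\rm(P$_q$)} or {\rm(W$_q$)},
\begin{equation}\label{main-poly}
\|K-\ee K\|_q\le D_q\,(\cJ(\omega)+\delta)\,\|c\| .
\end{equation}
The constants $D$ and $D_q$ depend only on the system, its tower and $q$.
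\end{thm}

\begin{rem}
In Example \ref{ex-lip} these are the two inequalities of \cite[Theorem 1]{Mal} for Young towers. In Example \ref{ex-exact} they extend the Lipschitz inequalities recalled above to rough moduli, such as those of order $|\log r|^{-s}$ near $0$ with $s>1/2$. Example \ref{ex-bd} leads to Corollary \ref{cor}.
\end{rem}

We first recode the tower by independent words. We then prove an inequality for functions of these words that treats each dyadic time scale separately. Summing over the scales produces \eqref{dyadic}. From now on one tail condition is fixed, and a random variable \textsl{has the tails of $R$} if it satisfies that condition, possibly with another $\gamma$. In this section constants $C$ depend only on the system, its tower and $q$.

\subsection{Independent words}
A word $v=a_1\cdots a_N$ has $N=N(v)\ge1$ letters and length $h(v)=\sum_iR(a_i)$. Let $\sfp$ be a probability on words with $h$ integrable. The \textsl{stationary $\sfp$-tiling} of $\zz$ is built from $(\sfp^{\zz},h)$ in the way $\mu_\Delta$ was built from $(\sm,R)$.

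Codings of towers by independent words are due to Zweim\"uller \cite{Zw} and Korepanov \cite{Kor}. We need the additional property (c) below. To obtain it we combine the regeneration scheme of \cite{CFF} with regeneration times of a random walk, as in \cite{SZ}.

\begin{lemma}\label{words}
There are a probability $\sfp$ on words and a number $M$ such that:
\begin{itemize}
\item[(a)] under $\sfp$, the length $h$ has the tails of $R$, and its possible values have gcd $1$;
\item[(b)] splitting the words of the stationary $\sfp$-tiling into letters gives the law $\mu_\Delta$;
\item[(c)] if $\sfp(v)>0$, every prefix or suffix of $v$ with $l$ letters has length at most $Ml$.
\end{itemize}
\end{lemma}

\begin{proof}
The conclusions are invariant under reflection of $\zz$. We may therefore suppose that $g$ is the law of $a_0$ given $(a_{-1},a_{-2},\ldots)$.

\smallskip\noindent\textit{Step 1: random memory.}
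Fix a sequence $b^*$. For $k\ge0$ let $\gamma_k(\cdot|b)=g(\cdot|b_1\cdots b_kb^*)$ and $t_k=\exp(-2C_0\theta^k/(1-\theta))$. Put $t_{-1}=0$, $g_0=\gamma_0$, and
\[
g_k=\frac{t_k\gamma_k-t_{k-1}\gamma_{k-1}}{t_k-t_{k-1}}\qquad(k\ge1).
\]
With $z=e^{-C_0\theta^{k-1}}$ we have $t_{k-1}=z^2t_k$, and $z\gamma_k\le\gamma_{k-1}\le\gamma_k/z$ by \eqref{distortion}. Hence $\frac12\gamma_k\le g_k\le\frac32\gamma_k$. So $g_k(\cdot|b)$ is a probability depending only on the first $k$ letters of $b$, and
\[
g=\sum_{k\ge0}(t_k-t_{k-1})g_k,\qquad g_k(a|b)\le C_1\,\sm(a_0=a),\quad C_1=\tfrac32e^{C_0}.
\]

Let $(k_j,U_j,U_j')_{j\in\zz}$ be i.i.d.\ triples with independent entries, where $\pp(k_j\le k)=t_k$ and $U_j,U_j'$ are uniform on $[0,1]$. Given the preceding $k_j$ letters, draw $a_j$ from $g_{k_j}$ as follows. First obtain $R(a_j)$ as the $U_j$-quantile of its law, and then choose the letter using $U'_j$. Let $H_j$ be the $U_j$-quantile of the law with tail $\min(1,C_1\sm(R>n))$. Then $R(a_j)\le H_j$, and the $H_j$ are i.i.d.\ with the tails of $R$.

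Choose finitely many letters whose return times have gcd $1$. Fix $M\ge8\ee H_0$ so large that each of them is drawn with positive probability on the event $\{k_0=0,\ H_0\le M\}$.

\smallskip\noindent\textit{Step 2: cuts.}
Define $(W_j)_{j\in\zz}$ by $W_0=0$ and $W_{j+1}-W_j=M-H_j$. Call $j$ a \textsl{cut} if both events
\[
B_j^-=\{W_l\le W_j\text{ for all }l\le j\},\qquad
B_j^+=\{W_l\ge W_j\text{ and }k_l\le l-j\text{ for all }l\ge j\}
\]
occur. They depend on the triples with indices $<j$ and $\ge j$ respectively. Both have positive probability, because $W$ has positive drift, is independent of $(k_l)$, and $\prod_{l\ge0}t_l>0$. By ergodicity there are infinitely many cuts in both directions.

From a cut onwards, the recursion of Step 1 never uses earlier letters. It therefore defines a stationary sequence $(a_j)_{j\in\zz}$. Its law is $\sm$. Indeed, start the recursion at time $-n$ from an independent past distributed according to $\sm$. The resulting sequence has law $\sm$ and agrees with $(a_j)$ from the first cut after $-n$ onwards. Now let $n\to\infty$.

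For $i<j$, let $E_{i,j}$ be the event that $W_i\le W_l\le W_j$ and $k_l\le l-i$ for all $i\le l<j$. It depends only on the triples in $[i,j)$, and on this event so does the word $a_i\cdots a_{j-1}$. The sites $j_0<\cdots<j_r$ are all cuts exactly on
\[
B_{j_0}^-\cap E_{j_0,j_1}\cap\cdots\cap E_{j_{r-1},j_r}\cap B^+_{j_r}.
\]
To express that they are consecutive cuts, replace each $E_{i,j}$ by $E^\circ_{i,j}=E_{i,j}\setminus\bigcup_{i<l<j}(E_{i,l}\cap E_{l,j})$. The events in the intersection are independent. Hence, given a cut at $0$, the words between consecutive cuts are i.i.d.\ with law
\[
\sfp(v)=\pp\big(E^\circ_{0,N(v)},\ a_0\cdots a_{N(v)-1}=v\big).
\]
Kac's formula for the shift induced on $\{0\text{ is a cut}\}$ gives (b). The inequalities $W_i\le W_l\le W_j$ and $R(a_l)\le H_l$ give (c). Since $E_{0,1}^\circ=\{k_0=0,H_0\le M\}$, the choice of $M$ gives the gcd condition.

\smallskip\noindent\textit{Step 3: tails.}
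Call \textsl{reduced condition} the tail condition with $q/2$ in place of $q/2+1$, leaving (E) unchanged. With $\sup\emptyset=0$, set
\[
G=\sup\{l\ge1:W_l<Ml/2\text{ or }k_{l-1}\ge l\},\qquad G^-=\sup\{l\ge1:W_{-l}>-Ml/2\}.
\]
Both variables satisfy the reduced condition. Indeed, $\pp(k_{l-1}\ge l)\le C\theta^l$. If $W_l<Ml/2$ and $m\in[l,2l)$ is a power of two, then $\sum_{i=0}^{m-1}H_i>Mm/4\ge m\ee H_0+m$. Under (E) this event has exponentially small probability. In the other cases $H_0\in L^2$, and the Fuk--Nagaev inequality \cite{FN} bounds its probability by $m\pp(H_0>m/s)+C_sm^{-s}$ for every $s\ge1$. Summing over the powers of two $m>n$ gives
\[
\pp(G>n)\le C_s\big(\ee(H_0\one\{H_0>n/s\})+n^{-s}\big),
\]
which suffices when $s>q/2$. The same bound holds for $G^-$.

Let $\tau_0$ be the first $j\ge0$ at which $B_j^-$ occurs. The increments of $W$ are at most $M$, so
\[
\sup_{l\le0}W_l\le M(G^-+1)/2\le W_{G+G^-+1}.
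\]
Thus $\tau_0\le G+G^-+1$.

Next put $\tau=\infty$ on $B_0^+$. Off $B_0^+$, let $l_1$ be the first $l\ge1$ with $W_l<0$ or $k_{l-1}\ge l$, and let $\tau$ be the first $l\ge l_1$ with $W_l=\max_{0\le i\le l}W_i$. Then $l_1\le G$ and $\max_{0\le i\le G}W_i\le MG<W_{2G+1}$, so $\tau\le2G+1$.

Let $\tau_{i+1}-\tau_i$ be the value of $\tau$ for the triples shifted by $\tau_i$. At every finite $\tau_i$ the event $B^-_{\tau_i}$ occurs, so the last finite $\tau_i$ is a cut. The event $\{\tau_i=j\}$ depends only on the triples with indices $<j$. By the strong Markov property, the first cut $\kappa\ge0$ is therefore at most $\tau_0$ plus a sum of i.i.d.\ copies of $\tau$ conditioned to be finite, with an independent geometric number of terms. Such sums preserve the reduced condition. For (E), use a small exponential moment; for (P$_q$), Minkowski's inequality; for (W$_q$), the bound $\pp(Z_1+\cdots+Z_k>n)\le k\pp(Z_1>n/k)$. So $\kappa$ satisfies the reduced condition.

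Finally, stationarity gives $\pp(\kappa=j)=\pp(0\text{ is a cut})\,\sfp(N>j)$, which is nonincreasing in $j$. Hence $N$ has the tails of $R$, and so does $h\le MN$.
\end{proof}

From now on a tile is a word in the support of $\sfp$ together with its position. Give a tiling of a finite interval $I\subset\zz$ the weight $\prod\sfp(v)$, the product being over its tiles. The total weight $u_{|I|}\le1$ is the renewal sequence of $h$. If it is positive, let $\nu_I$ be the normalized law on tilings of $I$. By the renewal theorem $u_n\to1/\ee h$, so
\[
u_*:=\inf\{u_n:u_n>0\}>0.
\]
The common points of two independent renewal processes with increments $h$, both started at $0$, form a renewal process with renewal sequence $u_n^2$. Let $h^*$ be its increment. The following fact is classical.

\begin{lemma}\label{intersection}
The variable $h^*$ has the tails of $R$.
\end{lemma}

\begin{proof}
According to the tail condition, let $\mathcal A$ be the algebra of series $\sum_{n\ge0}v_nz^n$ for which $v_n$ decays exponentially, or $\sum n^{q/2}|v_n|<\infty$, or $v_n=O(n^{-q/2-1})$. Wiener's lemma says that an element of $\mathcal A$ without zeros in the closed unit disc has its reciprocal in $\mathcal A$. The exponential case is elementary; for the others see \cite{Fr} and \cite[Section 4.2]{ChGo}. The renewal equation reads
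\[
\Big(\sum_{n\ge0}(u_n-u_{n-1})z^n\Big)\Big(\sum_{n\ge0}\sfp(h>n)z^n\Big)=1\qquad(|z|<1,\ u_{-1}=0).
\]
The second factor lies in $\mathcal A$. It equals $(1-\ee z^h)/(1-z)$, with value $\ee h$ at $1$, so by the gcd condition it has no zero in the closed disc. Hence the first factor lies in $\mathcal A$.

Now write the same identity for $u_n^2$ and $h^*$. Its first factor lies in $\mathcal A$ because $|u_n^2-u_{n-1}^2|\le2|u_n-u_{n-1}|$. Its second factor is bounded, because $\lim u_n^2>0$ implies $\ee h^*<\infty$. So the first factor has no zero in the closed disc, and the second lies in $\mathcal A$.
\end{proof}

\subsection{An inequality over dyadic scales}
Let $I_0\subset\zz$ be an interval whose length is a power of two, with $u_{|I_0|}>0$. Let $\cD$ consist of $I_0$ and the intervals obtained from it by repeated bisection. For a tiling $\zeta$, denote by $\zeta_I$ the set of its tiles that meet $I$. Given weights $w_I\ge0$ for $I\in\cD$, put
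\[
s_k=\Big(\sum_{|I|=2^k}w_I^2\Big)^{1/2},\qquad S=\sum_ks_k .
\]

\begin{prop}\label{multi}
Let $F$ be a function on the tilings of $I_0$ such that
\begin{equation}\label{hier}
|F(\zeta)-F(\zeta')|\le\sum_{I\in\cD}w_I\one\{\zeta_I\ne\zeta_I'\}.
\end{equation}
Then, for the law $\nu_{I_0}$, we have $\ee e^{F-\ee F}\le e^{CS^2}$ under {\rm(E)}, and $\|F-\ee F\|_q\le CS$ under {\rm(P$_q$)} or {\rm(W$_q$)}.
\end{prop}

We start with a deterministic estimate. If $|I|\ge2$, let $I'$ and $I''$ be the left and right halves of $I$, and let $m_I=\min I''$. For integers $r\ge0$ put
\[
\varphi_I(r)=\sum\big\{w_J:\ J\in\cD,\ J\subsetneq I,\ J\cap[m_I-r,m_I+r)\ne\emptyset\big\}.
\]
If $|I|=1$, put $\varphi_I=0$.

\begin{lemma}\label{count}
For all $r\ge1$ and $q>2$,
\[
\sum_{I}\varphi_I(r)^2\le CrS^2,\qquad\sum_{i\ge0}2^{-iq/2}\sum_I\varphi_I(2^i)^q\le CS^q .
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality we may assume that only the intervals of a single length $2^j$ carry weight, so that $S=s_j$. Let $\cN(I,r)$ be the set of intervals of that length which occur in $\varphi_I(r)$. They are consecutive, and their number $n(I,r)$ is at most $\min(2r,2^{-j}|I|)$.

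Fix $J$. The intervals $I$ with $J\in\cN(I,r)$ are nested, and their points $m_I$ lie within distance $2^j+2r\le3r2^j$ of one another. If $I\subsetneq I_1$, then $|m_I-m_{I_1}|\ge|I|/2$. So all of them except the largest satisfy $2^{-j}|I|\le6r$. Summing a geometric series, we get for every $\beta>0$
\begin{equation}\label{overlap}
\sum_{I:\,J\in\cN(I,r)}n(I,r)^\beta\le C_\beta r^\beta .
\end{equation}
Since $\varphi_I(r)^2\le n(I,r)\sum_{J\in\cN(I,r)}w_J^2$, the case $\beta=1$ proves the first bound.

For the second we use a maximal function, as in \cite{GM}. Let $w_J^*$ be the largest average of the weights over a run of consecutive intervals of length $2^j$ that includes $J$. The Hardy--Littlewood inequality gives $\sum_J(w_J^*)^2\le CS^2$. For each $J\in\cN(I,r)$ we have
\[
\varphi_I(r)\le n(I,r)^{1/2}\min(\sqrt{2r}\,w_J^*,S).
\]
Take the $q$-th power, average over $J\in\cN(I,r)$, and apply \eqref{overlap} with $\beta=q/2-1$. This gives
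\[
r^{-q/2}\sum_I\varphi_I(r)^q\le\frac Cr\sum_J\min(\sqrt r\,w_J^*,S)^q .
\]
For each $J$ with $w_J^*>0$, the sum over $r=2^i$ splits at $r=(S/w_J^*)^2$ into two geometric series, and is at most $C(w_J^*)^2S^{q-2}$. Summing over $J$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{multi}]
The idea is that the term $w_I$ can be removed from \eqref{hier} at the price of an error of size $w_I$, and that the errors made at one scale are martingale differences. The set of tilings is countable and $F$ is bounded, so no question of measurability or integrability arises.

\smallskip\noindent\textit{Step 1: a filtration.}
For $I\in\cD$ there is at most one tile for which $I$ is the smallest member of $\cD$ containing it. Call it $\beta_I$, and put $\beta_I=\emptyset$ if there is none. These variables determine the tiling. Order $\cD$ so that $I$ comes first, then the subintervals of $I'$, then those of $I''$. Let $\cF_I^-$ be generated by the $\beta_J$ with $J$ strictly before $I$. Adding $\beta_I$ gives $\cF_I$, and adding all $\beta_J$ with $J\subset I$ gives $\cF_I^+$. Thus
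\[
\cF_{I'}^-=\cF_I,\qquad\cF_{I''}^-=\cF_{I'}^+,\qquad\cF_{I''}^+=\cF_I^+ .
\]

The tiles that meet $I$ without being contained in it are determined by $\cF_I^-$. The part of $I$ which they leave uncovered is an interval $I^\circ$, possibly empty. Retiling $I^\circ$ changes only variables $\beta_J$ with $J\subset I$. Since the weights of tilings are products, it follows that the tiling of $I^\circ$ has law $\nu_{I^\circ}$ given $\cF_I^-$. For the same reason, the tilings of $(I')^\circ$ and $(I'')^\circ$ are independent given $\cF_I$.

\smallskip\noindent\textit{Step 2: a decomposition.}
Put $d_I(\zeta,\zeta')=\sum_{J\subset I}w_J\one\{\zeta_J\ne\zeta'_J\}$. Call a function \textsl{$I$-regular} if it is $\cF_I^+$-measurable and $1$-Lipschitz for $d_I$ on each atom of $\cF_I^-$. We construct $I$-regular functions $F_I$ recursively, starting from $F_{I_0}=F$. Given $F_I$, set
\[
\widetilde F_I(\zeta)=\inf_{\zeta'}\big(F_I(\zeta')+d_{I'}(\zeta,\zeta')+d_{I''}(\zeta,\zeta')\big),
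\]
where $\zeta'$ runs over the atom of $\cF_I^-$ containing $\zeta$. When $|I|=1$ the two distances are omitted. The function $\widetilde F_I$ is $\cF_I^+$-measurable and $1$-Lipschitz for $d_{I'}+d_{I''}$ on each atom of $\cF_I^-$. Moreover $0\le F_I-\widetilde F_I\le w_I$.

If $|I|\ge2$, define
\[
F_{I'}=\ee(\widetilde F_I\,|\,\cF_{I'}^+),\qquad F_{I''}=\widetilde F_I .
\]
The first function is $I'$-regular, by the conditional independence in Step 1. The second is $I''$-regular, because $d_{I'}$ vanishes on each atom of $\cF_{I''}^-$. Now put
\[
e_I=F_I-\widetilde F_I-\ee(F_I-\widetilde F_I\,|\,\cF_I^-),\qquad
M_I=\ee(\widetilde F_I\,|\,\cF_I)-\ee(\widetilde F_I\,|\,\cF_I^-).
\]
The centered functions $Z_I=F_I-\ee(F_I|\cF_I^-)$ satisfy $Z_I=e_I+M_I+Z_{I'}+Z_{I''}$ if $|I|\ge2$. If $|I|=1$, then $Z_I=e_I$ and $M_I=0$. Consequently
\begin{equation}\label{decomp}
F-\ee F=\sum_Ie_I+\sum_IM_I .
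\end{equation}

Fix $k$. The $e_I$ with $|I|=2^k$, taken from left to right, are martingale differences, and $e_I$ conditionally ranges over an interval of length at most $w_I$. By the Hoeffding--Azuma inequality, $\ee\exp(\lambda\sum_{|I|=2^k}e_I)\le e^{\lambda^2s_k^2/8}$. H\"older's inequality with exponents $S/s_k$, ignoring the scales with $s_k=0$, yields
\begin{equation}\label{errors}
\ee\exp\Big(\lambda\sum_Ie_I\Big)\le e^{\lambda^2S^2/8}\qquad(\lambda\in\rr).
\end{equation}
In particular $\|\sum_Ie_I\|_q\le CS$. The $M_I$ of all scales, taken in the order of Step 1, form a single sequence of martingale differences. It remains to estimate them.

\smallskip\noindent\textit{Step 3: a coupling.}
Put $b_r=r\,\pp(h^*=r)/u_*^2$. We claim that, for every convex nondecreasing $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$,
\begin{equation}\label{coupling}
\ee\big(\Phi(|M_I|)\,\big|\,\cF_I^-\big)\le\sum_{r\ge1}b_r\,\Phi(\varphi_I(r)).
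\end{equation}
Fix an atom of $\cF_I^-$ and write $I^\circ=[s,t)$. We may assume $s<m_I<t$, since otherwise $M_I=0$ on the atom. There, $\widetilde F_I$ and $\beta_I$ are functions of the tiling of $I^\circ$.

Let $\zeta,\zeta'$ be independent with law $\nu_{I^\circ}$. Call $i$ and $j$ the endpoints of a tile $[i,j)$, and let $U\le m_I\le V$ be the nearest endpoints on each side of $m_I$ that are common to both tilings. For $r\ge1$ there are at most $r$ possible positions of $[U,V)$ with $V-U=r$. Each has probability $u_{U-s}^2\,\pp(h^*=r)\,u_{t-V}^2/u_{t-s}^2$. Thus $\pp(V-U=r)\le b_r$.

Exchange the parts of $\zeta$ and $\zeta'$ in $[U,V)$, and call the result $(\hat\zeta,\hat\zeta')$. This operation is an involution that preserves the product of the weights. So $\hat\zeta$ and $\hat\zeta'$ are again independent with law $\nu_{I^\circ}$. Since $\beta_I(\zeta)=\beta_I(\hat\zeta')$, the tiling $\hat\zeta$ is independent of $\beta_I(\zeta)$, and
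\[
M_I=\ee\big(\widetilde F_I(\zeta)-\widetilde F_I(\hat\zeta)\,\big|\,\beta_I(\zeta)\big).
\]
The tilings $\zeta$ and $\hat\zeta$ agree outside $[U,V)$, so $|\widetilde F_I(\zeta)-\widetilde F_I(\hat\zeta)|\le\varphi_I(V-U)$. Jensen's inequality gives \eqref{coupling}.

\smallskip\noindent\textit{Step 4: polynomial tails.}
The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bur} states that, for $q\geq2$,
\[
\ee\Big|\sum_IM_I\Big|^q\le C\,\ee\Big(\sum_I\ee(M_I^2|\cF_I^-)\Big)^{q/2}+C\sum_I\ee|M_I|^q .
\]
By Lemma \ref{intersection} we have $h^*\in L^2$, that is, $\sum_rrb_r<\infty$. So \eqref{coupling} and Lemma \ref{count} give $\sum_I\ee(M_I^2|\cF_I^-)\le CS^2$. Also by \eqref{coupling},
\[
\sum_I\ee|M_I|^q\le\sum_rb_r\sum_I\varphi_I(r)^q .
\]
Under (P$_q$) we have $\sum_rr^{q/2}b_r<\infty$, and $\sum_I\varphi_I(r)^q\le(CrS^2)^{q/2}$ by the first bound of Lemma \ref{count}. Under (W$_q$) we have $\sum_{r>n}b_r\le Cn^{-q/2}$. In that case we group the values of $r$ dyadically and use the monotonicity of $\varphi_I$ and the second bound of Lemma \ref{count}. In both cases the sum is at most $CS^q$. With \eqref{decomp} and \eqref{errors}, this proves the moment bound.

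\smallskip\noindent\textit{Step 5: exponential tails.}
By Lemma \ref{intersection} there is $\eta>0$ with $\sum_rrb_re^{4\eta r}<\infty$. We may assume $S>0$. We first discard the large weights, as in \cite[Section 3]{ChGo}, but with a threshold that depends on the scale. For $|I|=2^k$ put $\bar w_I=w_I\one\{w_I\le\eta s_k/S\}$, and let
\[
\bar F(\zeta)=\inf_{\zeta'}\Big(F(\zeta')+\sum_I\bar w_I\one\{\zeta_I\ne\zeta'_I\}\Big).
\]
Then $\bar F$ satisfies \eqref{hier} with the weights $\bar w_I\le w_I$, and
\[
0\le F-\bar F\le\sum_I(w_I-\bar w_I)\le\sum_{k:\,s_k>0}\frac{S}{\eta s_k}\,s_k^2=\frac{S^2}\eta .
\]
So it suffices to bound $\ee e^{\bar F-\ee\bar F}$.

Apply Steps 2 and 3 to $\bar F$ and $\bar w$. At most $2r$ intervals of each length occur in $\varphi_I(r)$, so now $\varphi_I(r)\le2\eta r$. From $e^t\le1+t+t^2e^{|t|}$ and \eqref{coupling} we obtain
\[
\ee(e^{2M_I}\,|\,\cF_I^-)\le\exp\Big(4\sum_rb_re^{4\eta r}\varphi_I(r)^2\Big).
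\]
Multiplying these deterministic bounds and using Lemma \ref{count}, we get $\ee\exp(2\sum_IM_I)\le e^{CS^2}$. We conclude by \eqref{decomp}, \eqref{errors} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
As in \cite{Mal}, we separate the noise from the dynamics, but we average over the noise first. Define
\[
\bar K(z_0,\ldots,z_{n-1})=\int K(y_0,\ldots,y_{n-1})\prod_{j=0}^{n-1}Q(z_j,\dd y_j).
\]
Changing one variable at a time shows that $\bar K$ is $(\omega\circ d,c)$-Lipschitz. Given $x$, the $y_j$ are independent and lie in sets of diameter at most $\delta$. McDiarmid's inequality gives
\begin{equation}\label{noise}
\ee\big(e^{\lambda(K-\bar K(x_0,\ldots,x_{n-1}))}\,\big|\,x\big)\le e^{\lambda^2\delta^2\|c\|^2/8}\qquad(\lambda\in\rr),
\end{equation}
and hence also $\|K-\bar K\|_q\le C\delta\|c\|$. Since $\ee K=\ee\bar K$, it is enough to prove \eqref{main-exp} and \eqref{main-poly} for $\bar K(x_0,\ldots,x_{n-1})$, with $\delta=0$.

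Regard a tiling $\zeta$ of $\zz$ by words as a point of $\Delta$, by splitting the words into letters. Put $x_j(\zeta)=\pi(\sigma^j\zeta)$ and $F(\zeta)=\bar K(x_0(\zeta),\ldots,x_{n-1}(\zeta))$. By Lemma \ref{words}(b), for the stationary $\sfp$-tiling $F$ has the law of $\bar K(x_0,\ldots,x_{n-1})$.

Let $\zeta\ne\zeta'$, and let $r$ be the distance from $j$ to the nearest site at which their tiles differ. Suppose $r\ge1$. The letters from the one covering $j$ to the end of the word covering $j+r-1$ are common to both tilings, and their total length is at least $r$. By Lemma \ref{words}(c) there are at least $r/M$ of them. The same holds to the left of $j$. Thus \eqref{contraction} gives
\begin{equation}\label{uniform}
d(x_j(\zeta),x_j(\zeta'))\le C\theta^{r/M}.
\end{equation}
This is also true for $r=0$, because $X$ is bounded.

Take $I_0=[-2^L,2^L)$ with $L$ large, and extend the tilings of $I_0$ to $\zz$ in one fixed way. For two distinct such tilings and $0\le j<n$, let $k\ge0$ be the least integer with $r\le2^k$. Then some $I\in\cD$ of length $2^k$ satisfies $\mathrm{dist}(j,I)\le2^k$ and $\zeta_I\ne\zeta_I'$. Moreover, the right side of \eqref{uniform} is at most $C\vartheta^{2^k}$, where $\vartheta=\theta^{1/(2M)}$. Therefore \eqref{hier} holds with
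\[
w_I=C\,\omega(\vartheta^{2^k})\sum_{j:\,\mathrm{dist}(j,I)\le2^k}c_j\qquad(|I|=2^k).
\]
This sum has at most $3\cdot2^k$ terms, and each $j$ occurs for at most three intervals of length $2^k$. By the Cauchy--Schwarz inequality and \eqref{dyadic},
\[
s_k\le C\,2^{k/2}\omega(\vartheta^{2^k})\|c\|,\qquad S\le C\,\cJ(\omega)\|c\| .
\]
Proposition \ref{multi} now gives the desired bounds for $F$ under $\nu_{I_0}$, uniformly in $L$.

Finally let $L\to\infty$. The probability that given words $v_1,\ldots,v_m$ tile a given interval $[s,t)$ is
\[
\frac{u_{2^L+s}\,u_{2^L-t}}{u_{2^{L+1}}}\prod_i\sfp(v_i)\longrightarrow\frac1{\ee h}\prod_i\sfp(v_i),
\]
and the limit is the corresponding probability for the stationary tiling. By Scheff\'e's lemma, the law of the tiles meeting any fixed finite window converges in total variation. By \eqref{uniform}, the bounded function $F$ is a uniform limit of functions of such windows. So its moments and exponential moments converge, and the bounds pass to the limit.\qed

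\medskip
We now specialize to Example \ref{ex-bd}. Write $\ell_\varepsilon=\log(e/\varepsilon)$.

\begin{coro}\label{cor}
Let $(X,T,\mu)$ be modeled by an aperiodic Young tower, and let the noise be additive with a regular law $P$. There is $D'$, depending only on the system, its tower, $q$ and $P$, such that the following holds for all $0<\varepsilon\le1$, all $n\ge1$, all $t>0$ and all measurable $K=K(y_0,\ldots,y_{n-1})$ with bounded differences $c$. Under {\rm(E)},
\[
\ee e^{K-\ee K}\le e^{D'\ell_\varepsilon\|c\|^2},\qquad
\pp(|K-\ee K|>t)\le2\exp\Big(-\frac{t^2}{4D'\ell_\varepsilon\|c\|^2}\Big).
\]
Under {\rm(P$_q$)} or {\rm(W$_q$)},
\[
\ee|K-\ee K|^q\le D'\ell_\varepsilon^{q/2}\|c\|^q,\qquad\pp(|K-\ee K|>t)\le D'\ell_\varepsilon^{q/2}\|c\|^q\,t^{-q}.
\]
\end{coro}

\begin{proof}
Insert \eqref{Jeps} in Theorem \ref{main}. The tail bounds follow from Markov's inequality, applied in the first case to $e^{\pm\lambda(K-\ee K)}$ with $\lambda=t/(2D'\ell_\varepsilon\|c\|^2)$.
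\end{proof}

\begin{rem}
Rounding or thresholding each $y_j$, or keeping only one of its coordinates, preserves bounded differences. The corollary therefore applies to such data with the same constant.
\end{rem}

\section{Optimality}

An inequality $\ee e^{\lambda(K-\ee K)}\le e^{v\lambda^2}$, valid for all $\lambda$, implies $\Var K\le2v$. A moment bound with $q\ge2$ also controls the variance. It is thus enough to bound variances from below. The two theorems of this section do not assume a tower.

\subsection{The modulus of continuity}
Let $\cV(\omega)$ be the supremum of $\Var K(x_0,\ldots,x_{n-1})/\|c\|^2$ over all $n$, all $c\neq0$ and all $(\omega\circ d,c)$-Lipschitz $K$.

\begin{thm}\label{lower-J}
If $T$ is Lipschitz and $\mu$ is not a point mass, there is $c_*>0$ such that $\cV(\omega)\ge c_*\cJ(\omega)^2$ for every modulus $\omega$. In particular $\cV(\omega)=\infty$ when $\cJ(\omega)=\infty$.
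\end{thm}

\begin{proof}
Choose a $1$-Lipschitz function $f$ with $|f|\le1$, $\int f\dd\mu=0$ and $v:=\int f^2\dd\mu>0$. Let $L\ge2$ be a Lipschitz constant of $T$. Put $r_k=L^{-2^k}$ and $\alpha_k=\omega(r_{k+1})-\omega(r_{k+2})$. For $n=2^m$ and signs $\eta_0,\ldots,\eta_{2n-1}$, define for $i<n$
\[
f_i=\sum_{k=0}^m\alpha_k\sin Z_{i,k},\qquad Z_{i,k}=2^{-k/2}\sum_{l=0}^{2^k-1}\eta_{i+l}\,f\circ T^l .
\]
The Lipschitz constant of $Z_{i,k}$ is at most $1/r_k$.

Let $d(z,z')=r$. The terms with $r_{k+1}\le r$ contribute at most $2\omega(r)$ to $|f_i(z)-f_i(z')|$, by telescoping. By concavity, a term with $r_{k+1}>r$ contributes at most
\[
\omega(r_{k+1})\,r/r_k\le\omega(r)\,r_{k+1}/r_k=\omega(r)\,r_k .
\]
Since $\sum_kr_k\le1$, the observable $K=\sum_{i<n}f_i(x_i)$ is $(\omega\circ d,c)$-Lipschitz with all $c_i=3$. So $\Var K\le9n\cV(\omega)$ for every choice of signs.

Put $Z=\sum_{j<2n}\eta_jf(x_j)$, and let $\ee_\eta$ denote the average over independent uniform signs. Fix $x,i,k$ and write $b_l=2^{-k/2}f(x_{i+l})$ for $0\le l<2^k$. Then $\sum_lb_l^2\le1$, and
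\[
\ee_\eta\big(Z\sin Z_{i,k}(x_i)\big)=2^{k/2}\sum_lb_l\sin b_l\prod_{l'\ne l}\cos b_{l'}\ge\frac{2^{k/2}}4\sum_lb_l^2 .
\]
For all signs $\int Z\dd\mu=0$, and $\ee_\eta\int Z^2\dd\mu=2nv$. Integrating in $x$ and applying the Cauchy--Schwarz inequality, we find
\[
\frac{nv}4\sum_{k=0}^m2^{k/2}\alpha_k\le\ee_\eta\mathrm{Cov}_\mu(K,Z)\le\big(9n\cV(\omega)\big)^{1/2}(2nv)^{1/2}.
\]
Divide by $n$ and let $m\to\infty$. Since $\omega(r_{j+1})=\sum_{k\ge j}\alpha_k$, we have
\[
\sum_{j\ge0}2^{j/2}\omega(r_{j+1})\le4\sum_{k\ge0}2^{k/2}\alpha_k .
\]
The result follows from \eqref{dyadic} with $\vartheta=L^{-2}$.
\end{proof}

\subsection{The noise amplitude}
For additive noise, let $\cV_\varepsilon$ be the supremum of $\Var K(y_0,\ldots,y_{n-1})/\|c\|^2$ over all $n$, all $c\ne0$ and all measurable $K$ with bounded differences $c$.

\begin{thm}\label{lower-eps}
Let $X\subset\rr^{\mathsf d}$, and let $\mu$ be ergodic and not a point mass. Assume that $|Tx-Tx'|\le\Lambda(x)|x-x'|$ for $\mu$-almost every $x$ and every $x'\in X$, where $\Lambda\ge2$ and $\chi:=\int\log\Lambda\,\dd\mu<\infty$. Then, for every noise law $P$,
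\[
\liminf_{\varepsilon\to0}\frac{\cV_\varepsilon}{\log(1/\varepsilon)}>0 .
\]
\end{thm}

\begin{proof}
Choose a continuous $f:X\to[0,1]$ with $\Var_\mu f>0$, and a measurable nearest-point map $\Pi:\rr^{\mathsf d}\to X$. Put $n=\lfloor\log(1/\varepsilon)/(2\chi)\rfloor$ and
\[
K=\sum_{j=0}^{n-1}f(T^{n-j}\Pi y_j).
\]
This observable has bounded differences $c_j=1$. Since $|\Pi y_j-x_j|\le2\varepsilon|\xi_j|$, we have
\[
|T^{n-j}\Pi y_j-x_n|\le2|\xi_j|\,\varepsilon\prod_{i=0}^{n-1}\Lambda(x_i).
\]
By the ergodic theorem, $\varepsilon\prod_{i<n}\Lambda(x_i)\to0$ almost surely as $\varepsilon\to0$. So the right side tends to $0$ in probability, and its law does not depend on $j$. As $f$ is bounded and uniformly continuous, $K/n-f(x_n)\to0$ in $L^2$. Hence $\cV_\varepsilon\ge\Var(K)/n=n(\Var_\mu f+o(1))$.
\end{proof}

Thus, for a Lipschitz map covered by Theorem \ref{main} with $\mu$ not a point mass,
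\[
\cV(\omega)\asymp\cJ(\omega)^2,\qquad\text{and, for regular additive noise,}\qquad\cV_\varepsilon\asymp\log(1/\varepsilon)\quad(\varepsilon\to0).
\]

\subsection{Systems without a tower}
Under the hypothesis of \cite{Mal} alone, noise with a density of bounded variation still yields a bounded-difference inequality, but the constant can be polynomially large.

\begin{prop}
{\rm(i)} Suppose that the system satisfies one of the Lipschitz inequalities of Definition \ref{def-lip}, and that the observations are of type $(\omega,\delta)$ with $\omega(r)\le Lr$. Then the corresponding inequality of Theorem \ref{main} holds with $L$ in place of $\cJ(\omega)$. In particular, if $P$ has a density of bounded variation, the bounds of Corollary \ref{cor} hold with $\varepsilon^{-2}$ in place of $\ell_\varepsilon$.

{\rm(ii)} There is a system with $X\subset\rr$ and $T$ continuous that satisfies the exponential Lipschitz inequality, and for which every noise with $|\xi_j|\le1$ gives
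\[
\limsup_{\varepsilon\to0}\ \varepsilon^2\big(\log\log(1/\varepsilon)\big)^2\,\cV_\varepsilon>0 .
\]
\end{prop}

\begin{proof}
For (i), use \eqref{noise} and the fact that $\bar K$ is $(d,Lc)$-Lipschitz.

For (ii), put $r_k=4^{-2^k}$ and $p_k=k^2r_k^2$ for $k\ge1$. Let $(b_{k,t})_{t\ge0}$ be independent stationary Markov chains on $\{0,1\}$, the $k$-th changing state with probability $p_k$ at each step. Set
\[
x_t=\sum_{k\ge1}\sum_{l\ge0}b_{k,t+l}\,r_k^{2l+1}.
\]
The exponents $2^k(2l+1)$ are distinct, so the $b_{k,t+l}$ are base-$4$ digits of $x_t$. Hence $x_{t+1}=Tx_t$ for a continuous map $T$ of a Cantor set $X$.

If $K$ is $(d,c)$-Lipschitz, changing $b_{k,t}$ changes $K$ by at most $\sum_lc_{t-l}r_k^{2l+1}$. As a sequence in $t$, this has $\ell^2$ norm at most $2r_k\|c\|$. A finite Markov chain satisfies McDiarmid's inequality with $1/8$ replaced by a universal multiple of its mixing time \cite[Section 2]{Pau}, and here the mixing time is $O(1/p_k)$. Integrate the chains one at a time, approximating $K$ uniformly by functions of finitely many digits. This gives the exponential Lipschitz inequality with constant $C\sum_kr_k^2/p_k<\infty$.

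Two points of $X$ with different digits $b_{k,0}$ are at distance at least $2r_k/3$. So for $\varepsilon=r_k/4$ the digit $b_{k,t}$ is a function of $y_t$. Therefore
\[
\cV_\varepsilon\ge\lim_{n\to\infty}\frac1n\Var\sum_{t<n}b_{k,t}=\frac{1-p_k}{4p_k}.
\]
Since $p_k=16k^2\varepsilon^2$ and $k\asymp\log\log(1/\varepsilon)$, the claim follows.
\end{proof}

\section{Applications}

We keep the assumptions of Corollary \ref{cor}. To state both kinds of bound at once, we say that a statistic $Z$ has \textsl{variance factor} $v$ if
\[
\pp(|Z-\ee Z|>t)\le2e^{-t^2/(Cv)}\quad(t>0)
\]
under (E), and $\ee|Z-\ee Z|^q\le Cv^{q/2}$ under (P$_q$) or (W$_q$). Here $C$ depends only on the system, its tower, $q$, $P$ and the kernel $\psi$ below. These are bounds on fluctuations around the mean; we do not estimate the bias.

\subsection{Auto-covariance function}
For a bounded measurable $f$ and a lag $k\ge0$, let
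\[
\widetilde{\mathrm{Cov}}_n(k)=\frac1n\sum_{i=0}^{n-1}f(y_i)f(y_{i+k}).
\]

\begin{prop}
For every $k$, the estimator $\widetilde{\mathrm{Cov}}_n(k)$ has variance factor $\|f\|_\infty^4\,\ell_\varepsilon/n$.
\end{prop}

\begin{proof}
It depends on at most $2n$ variables, each with $c_j\le4\|f\|_\infty^2/n$.
\end{proof}

The bound in \cite{Mal} requires $f$ to be Lipschitz. Here $f$ may be the indicator of any Borel set.

\subsection{Empirical measure}
Let $\widetilde{\mathcal E}_n=\frac1n\sum_{j<n}\delta_{y_j}$, and let $\mu_\varepsilon$ be the law of $y_0$.

\begin{prop}
For every countable family $\mathcal S$ of Borel sets, $\sup_{B\in\mathcal S}|\widetilde{\mathcal E}_n(B)-\mu_\varepsilon(B)|$ has variance factor $\ell_\varepsilon/n$.
\end{prop}

\begin{proof}
Changing one observation changes each $\widetilde{\mathcal E}_n(B)$ by at most $1/n$.
\end{proof}

This covers the Kolmogorov--Smirnov distance in any dimension, and the total variation error of a histogram on any finite partition.

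\subsection{Kernel density estimator}
Let $\psi$ be a probability density of bounded variation on $\rr^{\mathsf d}$. For a bandwidth $0<\alpha\le1$, put
\[
\widetilde h_n(s)=\frac1{n\alpha^{\mathsf d}}\sum_{j=0}^{n-1}\psi\Big(\frac{s-y_j}\alpha\Big).
\]

\begin{prop}
For every probability density $h_0$, the error $\int|\widetilde h_n-h_0|\,\dd s$ has variance factor
\[
\frac1n\log\frac e{\max(\varepsilon,\alpha)} .
\]
This remains true for $\varepsilon=0$.
\end{prop}

\begin{proof}
Replacing $y_j$ by $y_j'$ changes the error by at most $Cn^{-1}\rho(y_j,y_j')$, where $\rho(y,y')=\min(1,|y-y'|/\alpha)$. If $\varepsilon\ge\alpha$, apply Corollary \ref{cor}. Otherwise, note that $\rho$ is translation invariant, so the observations are of type $(\omega,1)$ with $\omega(r)=\min(1,r/\alpha)$. As in \eqref{Jeps}, $\cJ(\omega)\le\sqrt{\log(1/\alpha)}+1$, and Theorem \ref{main} applies.
\end{proof}

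In dimension one, the corresponding factor in \cite{Mal} is $1/(n\alpha^4)$.

\subsection{Correlation dimension}
The correlation dimension is estimated from the sums
\[
\widetilde K_{n,r}=\frac1{n^2}\sum_{i\ne j}\one\{|y_i-y_j|\le r\}.
\]

\begin{prop}
For every $r>0$, the sum $\widetilde K_{n,r}$ has variance factor $\ell_\varepsilon/n$. In particular $\Var\widetilde K_{n,r}\le C\ell_\varepsilon/n$.
\end{prop}

\begin{proof}
Each variable occurs in $2(n-1)$ terms, so $c_j\le2/n$.
\end{proof}

In \cite{Mal} the indicator is replaced by a Lipschitz function, and the variance bound is of order $1/(r^2n)$. The bound above concerns the correlation sum itself and is uniform in $r$.

\end{document}
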